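# A Short Proof of the Efficiency Bounds for General Colorful Bin Packing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a colorful bin packing game, selfish items are stacked in unit bins, neighboring items must differ in color, and the items in a bin split its cost. Bilò, Cellinese, Melideo and Monaco proved that pure Nash equilibria exist, and that the prices of anarchy and stability are 3 with two colors and unbounded with three or more. We give a short, self-contained proof of this theorem. It covers egalitarian sharing with sizes in $[0,1]$ and proportional sharing with sizes in $(0,1]$; in the second case, size zero has to be excluded. The same argument applies whenever costs are shared in proportion to positive weights. The lower bounds follow from inspecting one bin of maximum weight and then counting colors.

## I. Introduction

Bin packing asks for a partition of a set of items into as few groups as possible, each of total size at most one. In its game version [2], every bin costs one unit and every item looks for the bin in which its own share is smallest. The two usual sharing rules are the *egalitarian* one, with equal shares, and the *proportional* one, with shares proportional to sizes.

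Bilò, Cellinese, Melideo and Monaco [3], [4] added the requirement that adjacent items in a bin have different colors. Their main result determines the efficiency of equilibria under both rules. With $m=2$ colors, the price of anarchy ($\mathsf{PoA}$) and the price of stability ($\mathsf{PoS}$) are 3. With $m\ge3$ colors, both are unbounded.

Most of the proof in [3] is spent on lower bounds. There are four of them, one for each sharing rule and each of the two ranges of $m$. The two for $m=2$ identify the equilibrium packing completely, through thirteen auxiliary facts, lemmas and corollaries.

**Our Contribution.** We reprove this result (Theorem 2.1) for costs shared in proportion to arbitrary positive weights. This includes the egalitarian rule and, for positive sizes, the proportional rule. Remark 4.3 shows that the upper bound of 3 fails for the proportional rule if size zero is allowed.

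The main simplification is that the equilibria never have to be identified. In our instances, a bin of maximum weight absorbs all small items except those having the color of its top item. This holds whatever the weights are and whichever bin it is. With two colors, we supply more small black items than any bin can hold, which forces that top item to be black. Counting white against non-white items then finishes both lower bounds (Theorems 3.3 and 4.2). For the upper bound (Theorem 4.1), we shorten the pairing argument of [3] by first separating the bins that are at most half full. Only one kind of pair is then needed.

The separate results of [3] on improvement dynamics, running times and uniform sizes are not treated here.

**Related Work.** Games without colors were studied in [2], [8] for the proportional rule and in [9] for the egalitarian one. General weights are due to Dósa and Epstein [6], who also use the observation behind Lemma 2.2. Our existence proof is their greedy argument, as adapted to colors in [3, Lemma 3.6].

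Lemma 2.3 is the color discrepancy bound from online colored bin packing [1], [5], [7]. In that setting, Any Fit algorithms are 3-competitive for two colors [5]. The optimum there must respect the arrival order, so this result does not directly bound the price of anarchy.

Our instances are modifications of those in [3, Theorems 3.4 and 4.3], and the idea that the best bin attracts small items also comes from there. What we add is the surplus of small black items, the count that replaces the structural analysis for two colors, and the independence from the weights. Comparisons and statement numbers refer to [3]. The journal version [4] states the same characterization, also for asymptotic ratios; we have not had access to its full text. No result from the literature is assumed below.

## II. Model and Preliminaries

A game has $n\ge1$ items and $n$ bins. Each item $x$ is a player, and has a size $s_x\in[0,1]$, one of $m\ge2$ colors, and a weight $w_x>0$. We call one of the colors *white*. If $m=2$, the other is *black*.

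A *strategy profile* $\sigma$ arranges the items in stacks, one per bin, so that the *load* (total size) of each bin is at most 1. A bin is *open* if it is nonempty, and a *singleton* if it holds one item. An item is *misplaced* if it is adjacent to an item of its own color. A stack or profile is *feasible* if it has no misplaced item.

Write $w(B)$ for the total weight in bin $B$. An item $x$ in $B$ pays $\infty$ if it is misplaced, and $w_x/w(B)$ otherwise. The egalitarian cost function is the case $w_x=1$. The proportional one is the case $w_x=s_x>0$.

An item *fits* in another bin if its size plus the load of that bin is at most 1. It may *deviate* by moving to the top of any other bin in which it fits. A *Nash equilibrium* is a profile in which no deviation lowers the cost of the deviating item. Equilibria are feasible: if an item is misplaced, then its bin holds at least two items, so some bin is empty and the item can move there and pay 1.

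Let $\mathsf F(\sigma)$ be the number of open bins, and let $\mathsf{OPT}$ be its minimum over feasible profiles. Note that $\mathsf{OPT}$ is at least the total size of the items. The $\mathsf{PoA}$ and $\mathsf{PoS}$ of a game are the maximum and minimum of $\mathsf F(\sigma)/\mathsf{OPT}$ over its equilibria. For the class $\mathcal G_m$ of games with $m$ colors, one takes the supremum over the class.

**Theorem 2.1.** *Consider the egalitarian cost function with sizes in $[0,1]$, the proportional one with sizes in $(0,1]$, or any other rule assigning positive weights to the items of each game. Then:*

1. *every game has a Nash equilibrium;*
2. *$\mathsf{PoS}(\mathcal G_m)=\mathsf{PoA}(\mathcal G_m)=\infty$ for every $m\ge3$;*
3. *$\mathsf{PoS}(\mathcal G_2)=\mathsf{PoA}(\mathcal G_2)=3$.*

*These values also hold asymptotically, that is, when only games with $\mathsf{OPT}$ above an arbitrary fixed threshold are considered.*

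The proof rests on two observations. The first describes when an item wants to move.

**Lemma 2.2.** *Let $A$ and $B$ be distinct open bins of a Nash equilibrium, such that $w(B)\le w(A)$ or $B$ is a singleton. Then every item of $B$ that fits in $A$ has the color of the top item of $A$.*

*Proof.* For $x\in B$, either hypothesis gives $w(B)<w(A)+w_x$. If $x$ fits in $A$ and differs in color from its top item, then moving there lowers its cost from $w_x/w(B)$ to $w_x/(w(A)+w_x)$. ∎

The second concerns the *excess* of a set of items, defined as its number of white items minus its number of non-white items.

**Lemma 2.3.** *A feasible bin has excess at most 1, so a set of excess $e$ needs at least $e$ feasible bins. If $m=2$, a feasible bin has excess at least $-1$, and at least $0$ if its top item is white.*

*Proof.* Every white item except the top one of the bin lies directly below a non-white item. With two colors, the colors alternate along the stack. ∎

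## III. Existence and Efficiency of Equilibria in General Games

We begin with existence.

**Theorem 3.1.** *Every game with positive weights has a Nash equilibrium.*

*Proof.* Fill the bins one at a time. Each time, use the remaining items to form a feasible stack of load at most 1 and of maximum weight. A single item is such a feasible stack, so all items get packed, and each pays at most 1.

Suppose that an item $x$ gains by moving from $B$ to $A$. Then $A$ is open, and $A$ with $x$ on top is a feasible stack of load at most 1. Its weight exceeds $w(A)$, and it exceeds $w(B)$ because $x$ gains. All its items were available when the earlier of $A$ and $B$ was filled, which contradicts the choice made at that step. ∎

Both lower bounds use the same three sizes. Fix an integer $k\ge2$ and a real $u$ with $\frac1{k+1}<u<\frac1k$. In a game with $n$ items:

- a *small* item has size $(1-ku)/n$ and takes no *slots*;
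- a *medium* item has size $u$ and takes one slot;
- a *large* item has size $ku$ and takes $k$ slots.

All three sizes are positive.

**Lemma 3.2.** *Suppose that every item is small, medium or large.*

*(i) A set of items has total size at most 1 if and only if it takes at most $k$ slots.*

*(ii) If $\overline B$ is a bin of maximum weight in a Nash equilibrium, then every small item outside $\overline B$ has the color of the top item of $\overline B$.*

*Proof.* A set taking more than $k$ slots has size at least $(k+1)u>1$. Any other set has size at most $ku+n\cdot\frac{1-ku}{n}=1$. This proves (i). In particular, a small item fits in every bin, so (ii) follows from Lemma 2.2. ∎

With three or more colors, $\overline B$ thus takes away half of the items needed to separate the white ones.

**Theorem 3.3.** *For all integers $m\ge3$ and $k,q\ge2$, there is an instance with $m$ colors, positive sizes and $\mathsf{OPT}=2q$ such that $\mathsf{PoS}\ge k/4$ for every choice of positive weights.*

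*Proof.* Take $2qk$ medium white items and $2qk$ small items. Spread the $m-1\ge2$ non-white colors evenly over the small items, so that each is used at most $qk$ times. A bin holds at most $k$ medium items, and it can hold $k$ medium items alternating with $k$ small ones. Hence $\mathsf{OPT}=2q$.

Let $\sigma$ be an equilibrium and $\overline B$ a bin of maximum weight. At least $(2q-1)k$ white items lie outside $\overline B$. By Lemma 3.2(ii), the small items outside $\overline B$ all have one color, so there are at most $qk$ of them. The items outside $\overline B$ therefore have excess at least $(q-1)k$. By Lemma 2.3,
$$\mathsf F(\sigma)\ge(q-1)k\ge \frac k4\,\mathsf{OPT}.\qquad∎$$

## IV. Efficiency of Equilibria in Black and White Games

We now let $m=2$ and start with the upper bound.

**Theorem 4.1.** *In a two-color game with positive weights, every Nash equilibrium $\sigma$ satisfies $\mathsf F(\sigma)\le3\,\mathsf{OPT}$.*

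*Proof.* Call an open bin *high* if its load exceeds $1/2$, and *low* otherwise. Let $h$ be the number of high bins. If no bin is low, then $\mathsf F(\sigma)=h<2\,\mathsf{OPT}$.

Otherwise, let $A$ have maximum weight among the low bins. By symmetry, assume that its top item is white. Every item of another low bin fits in $A$, and so is white by Lemma 2.2. By feasibility, the other low bins are therefore white singletons. Let $p$ be their number.

Let $r$ be the number of bins with a black top item; all of these are high. By Lemma 2.3, the set of all items has excess at least $p-r$ and at most $\mathsf{OPT}$. Hence $t=\min\{p,r\}$ satisfies $p\le \mathsf{OPT}+t$.

Form $t$ disjoint pairs, each consisting of a low white singleton and a bin with a black top item. By Lemma 2.2, each pair has load greater than 1. Each of the other $h-t$ high bins has load greater than $1/2$. So $h+t<2\,\mathsf{OPT}$, which is also true when $h=0$, since then $t=0$. Therefore
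$$\mathsf F(\sigma)=1+p+h\le \mathsf{OPT}+(h+t+1)\le3\,\mathsf{OPT}.\qquad∎$$

The matching lower bound uses the sizes of Section III.

**Theorem 4.2.** *For every integer $k\ge2$, there is a two-color instance with positive sizes and $k\le\mathsf{OPT}\le k+4$ such that, for every choice of positive weights, every Nash equilibrium uses at least $3k-2$ bins.*

*Proof.* Take the items of the following $k+4$ feasible bins:

- four bins, each with $k$ medium white items alternating with $k$ small black items;
- $k$ bins, each with one large black item between two small white items.

Each of these bins takes $k$ slots, so $\mathsf{OPT}\le k+4$. No two large items can share a bin, so $\mathsf{OPT}\ge k$.

Fix an equilibrium and a bin $\overline B$ of maximum weight. This bin holds at most $k$ medium and $2k$ small white items. By Lemma 2.3, it holds at most $3k+1<4k$ black items, so some small black item lies outside it. By Lemma 3.2(ii), the top item of $\overline B$ is black, and hence all small white items lie in $\overline B$.

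A large item cannot share a bin with a medium one. Thus a large item outside $\overline B$ has no white item in its bin, and must be alone. Since $\overline B$ holds at most one large item, we can set aside $k-1$ singleton bins holding large items.

The remaining bins contain $6k$ white and $4k+1$ black items, so by Lemma 2.3 there are at least $2k-1$ of them. In total, at least $(k-1)+(2k-1)=3k-2$ bins are open. ∎

*Proof of Theorem 2.1.* Part 1 is Theorem 3.1, and it gives $\mathsf{PoS}\le\mathsf{PoA}$ for every game. Part 2 follows from Theorem 3.3 with $q=k\to\infty$. Part 3 follows from Theorems 4.1 and 4.2, because $(3k-2)/(k+4)\to3$. In both families $\mathsf{OPT}\to\infty$, which gives the asymptotic statement. ∎

**Remark 4.3.** The model in [3] formally admits size zero under the proportional cost function, although the share in a bin of load zero is then $0/0$. No nonnegative value for this share preserves the bound of 3. Take $k$ bins, each holding a white item of size $0$ below a black item of size $1/k$. The white items pay nothing. A black item pays 1; it would pay the same in an empty bin and be misplaced in any other bin. This is an equilibrium with $k$ bins, while $\mathsf{OPT}=1$. Some restriction on zero sizes is therefore necessary for the proportional rule. The egalitarian rule needs none.
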